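\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{tpure}{Theorem~\ref{thm:pure} (restated)}
\newtheorem*{tmain}{Theorem~\ref{thm:main} (restated)}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SD}{\mathbf{SD}}
\newcommand{\KL}{\mathbf{KL}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{On What Differential Privacy Reveals About Correlated Data:\\
A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential privacy ensures that a Bayesian adversary reaches nearly the same
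posterior with or without a given person's record. When records are correlated,
both posteriors can be far from the prior. We determine how far, for arbitrary
priors, in terms of one quantity: the total influence $\chi$ that the other
records, taken one at a time, can have on that person's record. An
$(\eps,\delta)$-differentially private release changes the adversary's belief
in any fixed statement about her by
$O(\eps+\chi\sqrt{\eps}\,\log\log(1/\gamma))$, except with probability
$\gamma\ge 2\delta/\eps$. The bound does not depend on the size of the
database, and it assumes nothing about how the other records depend on each
other. We also give a bound for every transcript of an $\eps$-differentially
private algorithm. Both bounds are optimal up to absolute constants. In
particular, the rate $\chi\eps$ suggested by first-order reasoning is wrong in
general. Finally, we characterize, up to a square and a logarithmic factor, the
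priors under which the loss is linear in $\eps$.
\end{abstract}

\section{Introduction}

Someone who contributes to a study would like to know what its publication will
tell others about her. Differential privacy~\cite{DMNS06} answers a slightly
different question. As Kasiviswanathan and Smith~\cite{KS} made precise, it
guarantees that an adversary with any prior ends up believing about what he
would have believed had her record been withheld. This leaves uncontrolled
everything he infers about her \emph{through other people's records}. Some
restriction on the prior is needed to control that
inference~\cite{DN10,KM11}, and the known restrictions are structural. They ask
that the records be independent, or interact weakly, or be positively
affiliated, or that a few records screen her off from all the
rest~\cite{GK17,SWC17,BHGKM26}.

We give a bound that applies to every prior. It depends only on the
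\emph{total influence} $\chi$ on the person in question: ask how much learning
one more record could change the adversary's belief about her, and add this up
over the records he does not yet know. The quantity refers to one additional
record at a time, whereas a private algorithm may depend on all records jointly
in any way it likes. We show that $\chi$ nevertheless controls what every such
algorithm reveals. Taking $\eps$ somewhat smaller than $1/\chi^2$ protects her
with high probability, however large the database is. A construction based on
secret sharing shows that the square cannot be avoided.

\paragraph{Organization.}
Section~\ref{sec:results} states the results, and Section~\ref{sec:related}
compares them with earlier work. The proofs are in Section~\ref{sec:proofs}.
The upper bounds rest on one tool, the Revelation Lemma of
Section~\ref{sec:revelation}. Section~\ref{sec:discussion} uses the same
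argument to show that randomized response serves as a test for all private
algorithms, and to describe when the loss is linear in $\eps$.

\subsection{Differential Privacy}

A database is a vector $x\in\D^n$, where $\D$ is a finite set and $n\ge2$. We
write $d_H$ for Hamming distance, $\SD$ for statistical difference (total
variation distance), and $\KL$ for Kullback--Leibler divergence in nats. The
expectation of $f$ under a distribution $\mu$ is $\mu(f)$. Algorithms have
discrete outputs, called transcripts. Throughout, $0<\eps\le1$.

\begin{definition}[$(\eps,\delta)$-differential privacy \cite{DMNS06,DKMMN06}]
An algorithm $\A$ is $(\eps,\delta)$-differentially private if
$\Pr[\A(x)\in S]\le e^\eps\Pr[\A(y)\in S]+\delta$ whenever $d_H(x,y)=1$ and $S$
is a set of transcripts. The case $\delta=0$ is $\eps$-differential privacy.
\end{definition}

\section{Prior-to-Posterior Semantics of Differential Privacy}
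\label{sec:results}

The adversary's side information is a prior $b$ on $\D^n$. After seeing a
transcript $t$ he holds the posterior
$\bar b[x|t]\propto\Pr[\A(x)=t]\,b[x]$. Fix a person $i$, whom we call Alice.
We compare $b[x_i]$ and $\bar b[x_i|t]$, the distributions of her record before
and after the release.

A \emph{view} $\sigma$ assigns values to some of the positions other than $i$,
and has positive probability under $b$. The positions other than $i$ that it
leaves unassigned are \emph{open}.

\begin{definition}[Total influence]\label{def:chi}
The influence of an open position $j$ at the view $\sigma$ is
\[
\Psi_\sigma(j)=\max_{y,y'}\ \SD\bigl(b[x_i\mid\sigma,x_j=y],\
b[x_i\mid\sigma,x_j=y']\bigr),
\]
where $y,y'$ range over the values that $x_j$ can take given $\sigma$. The
total influence on $i$ is
$\chi_i(b)=\max_\sigma\sum_{j\text{ open}}\Psi_\sigma(j)$.
\end{definition}

Conditioning on other people's records cannot increase $\chi_i$. The bounds
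below therefore also cover an adversary who knows any subset of those records.

\begin{example}
If Alice is independent of everyone else, then $\chi_i=0$. If $b$ is uniform on
the bit strings of a given weight, her record is determined by the others, yet
$\chi_i\le1$. If $b$ is the hard-core distribution on a graph, with fugacity at
most a fixed fraction of the uniqueness threshold, then $\chi_i$ is bounded
independently of the size and degree of the graph~\cite{ALO20}. If all records
are copies of one random bit, then $\chi_i=n-1$.
\end{example}

Our first result concerns every transcript, however unlikely.

\begin{theorem}\label{thm:pure}
Let $\A$ be $\eps$-differentially private. For every prior $b$, every index $i$
and every possible transcript $t$,
\[
\SD\bigl(\bar b[x_i|t],\,b[x_i]\bigr)\ \le\
\frac\eps2+7\,\chi_i(b)\,\sqrt\eps\,\ln\bigl(1+\sqrt{\eps n}\bigr).
\]
\end{theorem}

As in $(\eps,\delta)$-semantic privacy~\cite{KS}, we may instead draw the
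database from the prior and allow a small probability of failure. The
dependence on $n$ then disappears, and $\delta>0$ is permitted.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\A$ be $(\eps,\delta)$-differentially private, and let $\gamma\in(0,1]$
satisfy $\gamma\ge2\delta/\eps$. For every prior $b$, index $i$ and set
$E\subseteq\D$, with probability at least $1-\gamma$ over $x\sim b$ and
$t\sim\A(x)$,
\[
\bigl|\,\bar b[x_i\in E\,|\,t]-b[x_i\in E]\,\bigr|\ \le\
\eps+24\,\chi_i(b)\,\sqrt\eps\,\ln\ln(15/\gamma).
\]
\end{theorem}

To cover all $n$ people at once, use $\gamma/n$ in place of $\gamma$. This
requires $\delta\le\gamma\eps/2n$.

Neither theorem can be improved by more than a constant factor, except by the
trivial bounds $1$ and (for pure privacy) $\eps n$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all
$\chi>0$ and $\eps\in(0,1]$.
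\begin{enumerate}
\item[(1)] For every $n\ge2$ there are a domain $\D$, a prior $b$ under which
$x_n$ is a bit with $\chi_n(b)\le\chi$, an $\eps$-differentially private
algorithm, and a transcript $t$ of probability at least $e^{-\eps n}/2$, such
that
\[
\bar b[x_n=1|t]-b[x_n=1]\ \ge\ c\cdot
\min\Bigl\{1,\ \eps n,\ \eps+\chi\sqrt\eps\,\ln\bigl(1+\sqrt{\eps n}\bigr)\Bigr\}.
\]
\item[(2)] For every $\gamma\in(0,1/100]$ there is such an example, for a
suitable $n$, in which $t$ has probability greater than $\gamma$ and the
difference is at least
$c\cdot\min\{1,\ \eps+\chi\sqrt\eps\,\ln\ln(15/\gamma)\}$.
\end{enumerate}
\end{theorem}

These examples use a large domain. Appendix~\ref{app:bits} shows that the
square root persists, up to a factor $\log^2(1/\eps)$, when all records are
bits and all their conditional probabilities lie in $[1/4,3/4]$.

\begin{remark}
One might have expected a bound of order $\chi\eps$. Suppose that the records
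are bits, the adversary knows $\sigma$, and the open records are released by
$\eps$-randomized response. As $\eps\to0$, the worst transcript moves his
belief about Alice by
\[
\eps\sum_{j\text{ open}}|\Cov(x_i,x_j\mid\sigma)|+o(\eps)
=\eps\sum_{j\text{ open}}\Var(x_j\mid\sigma)\,\Psi_\sigma(j)+o(\eps).
\]
When the variances are bounded below, $\chi$ is thus, up to a constant, the
initial rate at which this simple mechanism leaks. Theorem~\ref{thm:lower} says
that other mechanisms can leak far more than $\chi\eps$.
\end{remark}

\begin{remark}
Alice may be correlated with an unknown fact $\theta$ about the whole
population, such as the effect of smoking on health. Then $\chi_i(b)$ is
typically large, as it must be, since a useful study reveals $\theta$. Our
theorems can be applied to the prior conditioned on $\theta$. They then bound
what the release says about her to someone who already knows $\theta$.
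\end{remark}

\subsection{Related Approaches}\label{sec:related}

\paragraph{Structured Priors.}
The closest work is that of Ghosh and Kleinberg~\cite{GK17}, who asked for
which priors differential privacy implies a prior-to-posterior guarantee. For
positively affiliated bits they show that a noisy sum is the worst mechanism.
Without affiliation, they bound the change in log-odds by $2\eps/\eta$ when
every row of a Dobrushin-type influence matrix sums to at most $1-\eta$. Where
that hypothesis holds, their bound is better than ours. However, it constrains
every person, and it gives nothing once the influences exceed a fixed
threshold. Our bounds hold for every value of $\chi$ and constrain only the
influence on Alice.

The Pufferfish framework~\cite{KM14} and Bayesian differential
privacy~\cite{YSN15} take prior-to-posterior comparisons as their definition.
The Wasserstein mechanism of Song, Wang and Chaudhuri~\cite{SWC17} handles any
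prior, but its noise is calibrated to one particular query. Their Markov quilt
mechanism, and the influence curves of Bai et al.~\cite{BHGKM26}, use the joint
influence of all records outside a small set. That quantity can be infinite
when $\chi\le1$, as it is for strings of fixed weight.

\paragraph{Techniques.}
Total influence under arbitrary conditioning comes from the work of Anari, Liu
and Oveis Gharan on spectral independence~\cite{ALO20}. Uncovering coordinates
one at a time, at a cost given by a harmonic sum of influences, appears in
couplings for spin systems on bounded-degree graphs~\cite{CLMM23,CFGZZ}.
Combining the chain rule with Pinsker's inequality is Marton's
method~\cite{Marton96}. Entropic independence~\cite{AJKPV22} turns a bound on
divergence into a bound on marginals \emph{averaged} over all people. Our new
observation is that differential privacy bounds the divergence remaining at
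every stage of the uncovering, in any order. We may therefore choose the order
to suit one person. Error-correcting codes were used earlier to build priors on
which $(\eps,\delta)$-private algorithms reveal much
information~\cite{De12,RRST16}. Our lower bound uses Shamir's
scheme~\cite{Shamir79} with all thresholds at once.

\section{Proofs of Main Results}\label{sec:proofs}

We first collect elementary facts about likelihoods, whose proofs are in
Appendix~\ref{app:basic}. We then prove the Revelation Lemma, deduce the two
upper bounds from it, and give the lower bound.

\subsection{Smooth Likelihoods and their Basic Properties}

For a distribution $\mu$ and a function $g\ge0$ with $\mu(g)>0$, let $\mu^g$ be
the distribution proportional to $\mu[x]g(x)$. Thus the posterior given $t$ is
$b^g$ for $g(x)=\Pr[\A(x)=t]$.

\begin{definition}
A positive function $g$ on a subset of $\D^n$ is \emph{$\eps$-smooth} if
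$|\ln g(x)-\ln g(y)|\le\eps\,d_H(x,y)$ for all $x,y$ in that subset. Unless we
say otherwise, the subset is all of $\D^n$.
\end{definition}

Following~\cite{KS}, let $x_{-i}$ be $x$ with a fixed default value in position
$i$, and put $g_i(x)=g(x_{-i})$. From now on, $M$ ranges over the powers of two
$1,2,4,\dots$

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item\label{it:smooth} If $\A$ is $\eps$-differentially private and $t$ is a
possible transcript, then $\Pr[\A(x)=t]$ is an $\eps$-smooth function of $x$.
If $\A$ is $(\eps,\delta)$-differentially private, $\beta>0$ and
$\beta\ge\delta/\eps$, then $\Pr[\A(x)\in S]+\beta$ is $\eps$-smooth for every
$S$.
\item\label{it:mech} An $\eps$-smooth function on a nonempty subset extends to
one on $\D^n$. If $g$ is $\eps$-smooth, the algorithm that outputs $1$ with
probability $g(x)/(2\max g)\ge e^{-\eps n}/2$, and $0$ otherwise, is
$\eps$-differentially private.
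\item\label{it:range} If $\ln g$ varies by at most $r$ on the support of $\mu$,
then $\KL(\mu^g\|\mu)\le\min\{r,r^2/8\}$ and $\SD(\mu^g,\mu)\le r/4$.
\item\label{it:default} If $g$ is $\eps$-smooth, then so is $g_i$. Moreover,
$\SD(b^g,b^{g_i})\le\eps/2$ and
$\KL(b^{g_i}\|b)\le\eps+\ln(\max g/b(g))$.
\item\label{it:sum} For every $H>0$,
$\sum_{M\le H/\eps}\min\{1,\sqrt{\eps M}\}\le7\ln(1+\sqrt H)$.
\end{enumerate}
\end{lemma}

The bound on $\SD$ in Part~\ref{it:default} is the posterior-to-posterior
guarantee of~\cite{KS}. It reduces our task to likelihoods that ignore Alice's
own record.

\subsection{A Useful Tool: The Revelation Lemma}\label{sec:revelation}

\begin{lemma}[Revelation Lemma]\label{lem:rev}
Let $g$ be an $\eps$-smooth function that does not depend on $x_i$, and let
$H\ge\KL(b^g\|b)$. Then
\[
\SD\bigl(b^g[x_i],\,b[x_i]\bigr)\ \le\ \chi_i(b)\,\sqrt\eps\
\sum_{M<n}\min\Bigl\{1,\ \sqrt{\eps M},\ \sqrt{H/(\eps M)}\Bigr\}.
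\]
\end{lemma}

The idea is to uncover the other records, least influential first. When $m$ of
them remain, the next one has influence at most $\chi/m$. At that point the
prior and the posterior are within divergence $\eps m$ of each other. So they
typically disagree about the next record by only $\sqrt\eps$.

\begin{proof}
Write $\nu=b^g$ and $\chi=\chi_i(b)$. Since $g>0$, the distributions $\nu$ and
$b$ have the same support. Fix $E\subseteq\D$ and let
$\pi(\sigma)=b[x_i\in E\mid\sigma]$.

Draw $x\sim\nu$ and start from the empty view. At a view $\sigma$ with $m\ge1$
open positions, uncover $x_j$ for the open $j$ that minimizes
$\Psi_\sigma(j)$, breaking ties by index. Call the new view $\sigma'$. By
Definition~\ref{def:chi}, $\Psi_\sigma(j)\le\chi/m$. The choice of $j$ depends
only on $\sigma$, so the distribution of $x$ given the history is
$\nu[\cdot|\sigma]$.

At the start, $\pi$ equals $b[x_i\in E]$. At the end, $\pi(\sigma)$ equals
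$\nu[x_i\in E\mid\sigma]$, because $g$ is constant once all positions other
than $i$ are fixed. Hence
\begin{equation}\label{eq:telescope}
\nu[x_i\in E]-b[x_i\in E]=\E\sum_{\text{steps}}\bigl(\pi(\sigma')-\pi(\sigma)\bigr).
\end{equation}

Let $d(\sigma)=\SD(\nu[x_j|\sigma],b[x_j|\sigma])$ and
$k(\sigma)=\KL(\nu[x_j|\sigma]\,\|\,b[x_j|\sigma])$. The numbers
$\pi(\sigma,x_j=y)$ lie in an interval of length $\Psi_\sigma(j)$, and their
average under $b[x_j|\sigma]$ is $\pi(\sigma)$. Therefore
\begin{equation}\label{eq:step}
\bigl|\E[\pi(\sigma')-\pi(\sigma)\mid\sigma]\bigr|
=\Bigl|\sum_y\bigl(\nu[x_j=y|\sigma]-b[x_j=y|\sigma]\bigr)\pi(\sigma,x_j=y)\Bigr|
\le\frac\chi m\,d(\sigma).
\end{equation}

Let \emph{phase $M$} consist of the steps at which $M\le m<2M$, and let $K_M$
be the expected sum of $k(\sigma)$ over this phase. Put
$D(\sigma)=\KL(\nu[\cdot|\sigma]\,\|\,b[\cdot|\sigma])$. The chain rule gives
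$D(\sigma)=k(\sigma)+\E[D(\sigma')\mid\sigma]$. So $K_M$ is at most the
expected value of $D$ when the phase begins, and that expected value is at most
$\KL(\nu\|b)\le H$. When the phase begins, fewer than $2M$ positions are open,
so $\ln g$ varies by at most $2\eps M$ on the databases consistent with the
view. Part~\ref{it:range} of Lemma~\ref{lem:basic}, applied to
$b[\cdot|\sigma]$, now yields
\begin{equation}\label{eq:budget}
K_M\le\min\{2\eps M,\ \eps^2M^2/2,\ H\}.
\end{equation}

Pinsker's inequality says that $d(\sigma)\le\sqrt{k(\sigma)/2}$. Phase $M$ has
at most $M$ steps, so by Cauchy--Schwarz the expected sum of $d(\sigma)$ over
it is at most $\sqrt{MK_M/2}$. Together with \eqref{eq:telescope} and
\eqref{eq:step}, this gives
\begin{equation}\label{eq:key}
\bigl|\nu[x_i\in E]-b[x_i\in E]\bigr|\le\chi\sum_{M<n}\sqrt{\frac{K_M}{2M}}.
\end{equation}
Substituting \eqref{eq:budget} and maximizing over $E$ proves the lemma.
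\end{proof}

\subsection{Case of $\eps$-Differential Privacy: Proof of Theorem~\ref{thm:pure}}

\begin{tpure}
For $\eps$-differentially private $\A$ and every possible $t$,
$\SD(\bar b[x_i|t],b[x_i])\le\eps/2+7\chi_i(b)\sqrt\eps\ln(1+\sqrt{\eps n})$.
\end{tpure}

\begin{proof}
Let $g(x)=\Pr[\A(x)=t]$. By Parts~\ref{it:smooth} and~\ref{it:default} of
Lemma~\ref{lem:basic}, $g_i$ is $\eps$-smooth and the posterior $b^g$ is within
$\eps/2$ of $b^{g_i}$. Apply the Revelation Lemma to $g_i$, dropping the third
term of the minimum. By Part~\ref{it:sum}, the resulting sum over $M<n$ is at
most $7\ln(1+\sqrt{\eps n})$.
\end{proof}

\subsection{The General Case: Proof of Theorem~\ref{thm:main}}

\begin{tmain}
For $(\eps,\delta)$-differentially private $\A$ and $\gamma\ge2\delta/\eps$,
the belief in $x_i\in E$ changes by at most
$\eps+24\chi_i(b)\sqrt\eps\ln\ln(15/\gamma)$, except with probability $\gamma$.
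\end{tmain}

\begin{proof}
Let $\beta=\gamma/2$ and
$\tau=\eps/2+12\chi_i(b)\sqrt\eps\ln\ln(15/\gamma)$. Let $S$ be the set of
transcripts that raise the belief in $x_i\in E$ by more than $2\tau$, and let
$p$ be the probability of $S$. We show that $p\le\beta$. The theorem follows by
applying this to $E$ and to its complement.

Suppose that $p>\beta$, and let $g(x)=\Pr[\A(x)\in S]+\beta$. Then
\begin{equation}\label{eq:contra}
b^g[x_i\in E]-b[x_i\in E]
=\frac{\sum_{t\in S}\Pr[t]\,\bigl(\bar b[x_i\in E|t]-b[x_i\in E]\bigr)}{p+\beta}
>\frac{2\tau p}{2p}=\tau .
\end{equation}
On the other hand, $g$ is $\eps$-smooth by Part~\ref{it:smooth} of
Lemma~\ref{lem:basic}. Also $\max g\le2$ and $b(g)>2\beta$. By
Part~\ref{it:default}, we may apply the Revelation Lemma to $g_i$ with
$H=1+\ln(1/\beta)\ge1$. Split its sum at $M=H/\eps$. The lower part is bounded
by Part~\ref{it:sum}, and the upper part by a geometric series with ratio
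$1/\sqrt2$. The sum is thus at most
\[
7\ln(1+\sqrt H)+\frac1{1-1/\sqrt2}\ \le\ 12\ln(1+\sqrt H)\ \le\
12\ln\ln(15/\gamma),
\]
where we used $1+\sqrt H\le1+H=\ln(2e^2/\gamma)$. Adding $\eps/2$ for the
passage from $g_i$ to $g$ gives $\SD(b^g[x_i],b[x_i])\le\tau$. This contradicts
\eqref{eq:contra}.
\end{proof}

\subsection{Matching Examples: Proof of Theorem~\ref{thm:lower}}

We hide a sequence of random signs among the other records. Uncovering a record
discloses just one new sign, which keeps the influence small. Altering a sign
requires changing many records, which lets a private algorithm depend strongly
on the signs.

\begin{proof}
(1) If $x_n$ is an independent uniform bit, the likelihood $e^{\eps x_n}$
shifts it by $\frac12\tanh(\eps/2)\ge\eps/5$. In view of
Part~\ref{it:mech} of Lemma~\ref{lem:basic}, it therefore suffices to give a
prior with $\chi_n(b)\le\chi$, and an $\eps$-smooth $g$ on its support, for
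which the shift $b^g[x_n=1]-b[x_n=1]$ is at least a constant times
\begin{equation}\label{eq:goal}
\min\bigl\{1,\ \eps n,\ \chi\sqrt\eps\ln(1+\sqrt{\eps n})\bigr\}.
\end{equation}

\emph{The other records.} Let $N=n-1$, let $q>n$ be prime, and let
$z_1,\dots,z_N$ be independent uniform signs. For each $s$, independently,
choose a uniformly random polynomial $f_s$ over $\mathbb F_q$ of degree at most
$N-s$ with $f_s(0)=z_s$. Person $j\le N$ holds $(f_1(j),\dots,f_N(j))$. Any
$N-s$ values of $f_s$ at nonzero points are independent of $z_s$, and any
$N-s+1$ of them determine $f_s$. This has two consequences.
\begin{enumerate}
\item[(a)] Given a view with $m$ open positions, the signs
$z_{m+1},\dots,z_N$ are determined, and $z_1,\dots,z_m$ are independent and
uniform.
\item[(b)] Two databases in the support with different values of $z_s$ are at
Hamming distance at least $s$.
\end{enumerate}

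\emph{Alice's record.} Let $\M$ be a set of $L\ge1$ powers of two, each at most
$n/2$. For $M\in\M$, let $Z_M=\sum_{M\le s<2M}z_s$, and let $u_M$ be $Z_M/r_M$
clipped to $[-1,1]$. The set $\M$, the numbers $r_M>0$ and a number
$\alpha\in(0,1]$ are chosen below. Given all other records, $x_n$ equals $1$
with probability
\[
\frac12+\frac{\alpha}{2L}\sum_{M\in\M}u_M,
\]
and equals $0$ otherwise. By (a), uncovering one of $m$ open records discloses
$z_m$ and nothing else about the signs. If $M\le m<2M$ for some $M\in\M$,
flipping $z_m$ changes the displayed probability by at most $\alpha/(Lr_M)$.
Otherwise it changes nothing. Hence
\begin{equation}\label{eq:chi}
\chi_n(b)\le\max_{M\in\M}\frac{2\alpha M}{L\,r_M}.
\end{equation}

\emph{The likelihood.} On the support of $b$, let
$g=\exp(\sum_{M\in\M}\theta_Mu_M)$, where $0<\theta_M\le\eps M/4$. Take two
databases on which $g$ differs, and let $M$ be the largest index at which their
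values of $u_M$ differ. By (b), their distance is at least $M$. Their values of
$\ln g$ differ by at most $\sum_{M'\le M}\eps M'/2\le\eps M$. So $g$ is
$\eps$-smooth.

Under $b$, the $u_M$ are independent and symmetric about $0$. Under $b^g$, they
are independent with means
$a_M=\E[u_Me^{\theta_Mu_M}]/\E[e^{\theta_Mu_M}]$, where $\E$ refers to uniform
signs. The shift is therefore $\frac\alpha{2L}\sum_{M\in\M}a_M$.

\emph{Case 1: $\eps n\ge2^{13}$.} Let $\M$ consist of all powers of two in
$[2^{10}/\eps,\,n/2]$. Then
$L\ge\log_2(\eps n)-12\ge\frac1{13}\ln(1+\sqrt{\eps n})$. Set
\[
r_M=\sqrt\eps\,M/8,\qquad\theta_M=\eps M/4,\qquad
\alpha=\min\{1,\ \chi L\sqrt\eps/16\}.
\]
Then $r_M\ge4\sqrt M$, and \eqref{eq:chi} gives $\chi_n(b)\le\chi$.

Let $\rho$ make the $M$ signs in $Z_M$ independent with mean $\sqrt\eps/4$. A
sign with mean $a$ has divergence at most $a^2$ from a uniform sign, so $\rho$
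has divergence at most $\eps M/16=\theta_M/4$ from uniform. Under $\rho$, the
sum $Z_M$ has mean $2r_M$ and variance at most $M$. Since
$1-u_M\le|Z_M-2r_M|/r_M$, we get $\rho(u_M)\ge1-\sqrt M/r_M\ge3/4$. The
function $\psi(\theta)=\ln\E e^{\theta u_M}$ is convex and vanishes at $0$. By
this and the Gibbs variational inequality,
\[
a_M=\psi'(\theta_M)\ge\frac{\psi(\theta_M)}{\theta_M}
\ge\frac{\theta_M\,\rho(u_M)-\theta_M/4}{\theta_M}\ge\frac12 .
\]
The shift is at least $\alpha/4$, which is at least a constant times
\eqref{eq:goal}.

\emph{Case 2: $\eps n<2^{13}$.} Let $\M=\{M\}$, where $n/4<M\le n/2$. Set
\[
r_M=4\sqrt M,\qquad\theta_M=\min\{1,\eps M/4\}\ge2^{-13}\eps n,\qquad
\alpha=\min\{1,\ 2\chi/\sqrt M\}.
\]
Again \eqref{eq:chi} gives $\chi_n(b)\le\chi$. We have $\E Z_M^2=M$ and
$\E Z_M^4\le3M^2$. The inequality $\min\{y,1\}\ge y-y^2/4$ then gives
$\E u_M^2\ge1/17$. By symmetry,
\[
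a_M=\frac{\E[u_M\sinh(\theta_Mu_M)]}{\E\cosh(\theta_Mu_M)}
\ge\frac{\theta_M}{17\cosh1}\ge\frac{\theta_M}{27}.
\]
The shift is at least $\alpha\theta_M/54$, which is at least a constant times
$\min\{\eps n,\chi\eps\sqrt n\}$. This is at least \eqref{eq:goal}, because
$\ln(1+y)\le y$.

(2) Apply Part (1) with $n=\lfloor\ln(1/(3\gamma))/\eps\rfloor\ge3$. The
transcript has probability at least $3\gamma/2$. Moreover,
$\eps n\ge\ln(1/(3\gamma))-1\ge\frac13\ln(15/\gamma)\ge1$. So
$\ln(1+\sqrt{\eps n})$ is at least a constant times $\ln\ln(15/\gamma)$, and
the claim follows after decreasing $c$.
\end{proof}

\section{Further Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} concerns a fixed statement about Alice. For large
domains and $\delta>0$, this cannot be replaced by statistical difference. In
the construction above, let her record be $(s,z_s)$ for a uniformly random
integer $s\in(N/2,N]$. Then $\chi_n\le2$. Databases in the support that differ
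in any of these signs are more than $N/2$ apart. Once $N$ exceeds a constant
times $\ln(1/\delta)/\eps$, propose-test-release~\cite{DL09} publishes all of
these signs with probability at least $1/2$. Doing so moves the adversary's
belief about her by $1/2$ in statistical difference.

\paragraph{Randomized Response as a Test.}
Total influence counts the most telling value of each record, even if that
value is very rare. It can be replaced by a quantity that is itself a privacy
guarantee, and so is plainly needed for any linear bound.

By \emph{individual side information} we mean a function
$w(x)=\prod_jw_j(x_j)$ with $w_j\ge0$ and $b(w)>0$. An adversary who has
received arbitrary separate evidence about each person holds a belief of the
form $b^w$. Recall that $\eta$-randomized response answers a yes/no question
truthfully with odds $e^\eta:1$.

\begin{definition}[Local leakage rate]
Let $\lambda_i(b)$ be the least $\lambda$ with the following property. For all
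individual side information $w$, all $\eta\in(0,1]$ and all sets
$B_j\subseteq\D$, every outcome of $\eta$-randomized response to the questions
``$x_j\in B_j$?'' (for $j\ne i$) moves $b^w[x_i]$ by at most $\lambda\eta$ in
statistical difference.
\end{definition}

\begin{theorem}\label{thm:local}
Theorems~\ref{thm:pure} and~\ref{thm:main} hold with $40\lambda_i(b)$ in place
of $\chi_i(b)$.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{eq:budget} and \eqref{eq:key}, with $40\lambda$ in
place of $\chi$, for a different uncovering process. Here
$\lambda=\lambda_i(b)$, and $g,\nu,E$ are as in the proof of
Lemma~\ref{lem:rev}.

Given $w$, put $\pi(w)=b^w[x_i\in E]$ and
$h_j(y)=b^w[x_i\in E\mid x_j=y]-\pi(w)$, and let $B_j=\{y:h_j(y)>0\}$. The
outcome in which everyone answers ``yes'' has likelihood proportional to
$\exp(\eta\sum_{j\ne i}\mathbf 1[x_j\in B_j])$. Differentiating the resulting
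belief in $x_i\in E$ at $\eta=0$ gives
\begin{equation}\label{eq:avg}
\tfrac12\sum_{j\ne i}b^w\bigl(|h_j(x_j)|\bigr)\le\lambda .
\end{equation}

Draw $x\sim\nu$. Initially all positions other than $i$ are open. Let $w$ be
the likelihood of the observations made so far, initially $1$. When $m$
positions are open, use \eqref{eq:avg} to choose an open $j$ with
$b^w(|h_j|)\le2\lambda/m$. Let $G=\{y:|h_j(y)|\le4\lambda/m\}$, and toss a
hidden fair coin. If it lands heads and $x_j\in G$, observe $x_j$ and close
position $j$. Otherwise observe a symbol $\bot$.

Each observation concerns one record, so $w$ remains a product. Under $b^w$,
Markov's inequality shows that the step closes $j$ with probability at least
$1/4$. The outcome $\bot$ has probability at least $1/2$, so it changes $\pi$
by at most $2b^w(|h_j|)\le4\lambda/m$. The same bound holds for the other
outcomes by the choice of $G$. Let $d$ and $k$ be the statistical difference
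and the divergence between the distributions of the next observation under
$\nu^w$ and $b^w$. Then \eqref{eq:step} holds with $8\lambda$ in place of
$\chi$. The chain-rule proof of \eqref{eq:budget} is unchanged, with
$D=\KL(\nu^w\|b^w)$.

It remains to count steps. Among the first $J$ steps, let $R$ be the expected
number in phase $M$, and let $T$ be the expected sum of $d$ over them. Under
$\nu^w$, a step closes a position with probability at least $1/4-d$. At most
$M$ positions close in the phase, so $R/4-T\le M$. Pinsker's inequality and
Cauchy--Schwarz give $T\le\sqrt{RK_M/2}$, which is at most $\sqrt{RM}$ by
\eqref{eq:budget}. These inequalities force $R\le25M$, and hence
$T\le5\sqrt{MK_M/2}$. The bounds are uniform in $J$. So the process ends almost
surely, and \eqref{eq:telescope} holds by bounded convergence. We obtain
\eqref{eq:key} with the factor $8\lambda\cdot5$.
\end{proof}

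\paragraph{When the Loss is Linear.}
Let $K(b)$ be the least $K$ such that, for all $\eps\in(0,1]$, $w$ and $i$, no
transcript of an $\eps$-differentially private algorithm moves $b^w[x_i]$ by
more than $K\eps$ in statistical difference. Let
$\lambda(b)=\max_i\lambda_i(b)$. Let $\kappa(b)$ be the least $\kappa\ge0$ such
that every $\mu=b^w$ satisfies McDiarmid's inequality in the form
\[
\mu\bigl(e^{s(f-\mu(f))}\bigr)\le e^{\kappa^2s^2m/8}
\]
for all real $s$, all $m$, and all $f$ that are $1$-Lipschitz for $d_H$ and
depend on at most $m$ positions.

\begin{corollary}
For every prior,
$\ \max\{\lambda,\kappa/4\}\le K\le\frac12+29\,\lambda\kappa\log_2(2n)$.
\end{corollary}

\begin{proof}
Randomized response is differentially private, so $\lambda\le K$. Next, let $f$
be $1$-Lipschitz, and let $a\ne a'$ be possible values of $x_i$ under $b^w$.
Modify $w_i$ so that each of them has probability $1/2$. Apply the likelihood
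$e^{\eps f}$, which is realizable by Part~\ref{it:mech} of
Lemma~\ref{lem:basic}, and differentiate at $\eps=0$. This gives
$\frac14|b^w(f\mid x_i=a)-b^w(f\mid x_i=a')|\le K$. Conditioning on records is
a case of individual side information. So, along the $m$ relevant positions,
each increment of the Doob martingale of $f$ has conditional range at most
$4K$. Hoeffding's lemma gives $\kappa\le4K$.

For the upper bound, run the process of Theorem~\ref{thm:local} from any $b^w$.
Let $\mu$ be the reweighted prior when phase $M$ begins. On its support,
$g=e^{\eps f}$ for a $1$-Lipschitz $f$ that depends on fewer than $2M$
positions. Put $D=\KL(\mu^g\|\mu)$ and $\Delta=\mu^g(f)-\mu(f)$. Jensen's
inequality gives $D\le\eps\Delta$. The variational inequality with $s=2\eps$
gives $2\eps\Delta\le D+\kappa^2\eps^2M$. Hence $K_M\le\kappa^2\eps^2M$. There
are at most $\log_2(2n)$ phases, and each contributes at most
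$40\lambda\kappa\eps/\sqrt2$ to \eqref{eq:key}. Alice's own record adds
$\eps/2$, as before.
\end{proof}

Thus, up to polylogarithmic factors, differential privacy gives everyone a
prior-to-posterior guarantee linear in $\eps$ exactly when randomized response
does and Lipschitz statistics concentrate.

Two questions remain open. Our examples bound the influence on Alice alone, and
we do not know whether the square root is needed when $\chi_j(b)$ is bounded
for every $j$. We also do not know whether Theorem~\ref{thm:local} is tight.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\noindent\textit{Proof of Part~\ref{it:smooth}.}
On $\D^n$ it is enough to check smoothness for neighbors, so the first claim is
the definition of privacy. For the second, let $p(x)=\Pr[\A(x)\in S]$. For
neighbors $x,y$,
\[
p(x)+\beta\le e^\eps p(y)+(1+\eps)\beta\le e^\eps(p(y)+\beta).
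\]

\noindent\textit{Proof of Part~\ref{it:mech}.}
Extend $\ln g$ by $x\mapsto\min_y(\ln g(y)+\eps\,d_H(x,y))$, where $y$ ranges
over the given subset. Let $p=g/(2\max g)$. This function is $\eps$-smooth and
takes values in $[e^{-\eps n}/2,1/2]$. For neighbors $x,y$,
\[
\frac{1-p(x)}{1-p(y)}\le1+(1-e^{-\eps})\frac{p(y)}{1-p(y)}\le2-e^{-\eps}\le e^\eps .
\]

\noindent\textit{Proof of Part~\ref{it:range}.}
The density of $\mu^g$ with respect to $\mu$ is at most $e^r$, which gives the
bound $r$. Let $\psi(s)=\ln\mu(g^s)$. Then $\psi''(s)$ is a variance of
$\ln g$, so it is at most $r^2/4$. Hence
$\KL(\mu^g\|\mu)=\psi'(1)-\psi(1)=\int_0^1s\,\psi''(s)\,ds\le r^2/8$. Pinsker's
inequality gives the last claim.

\medskip\noindent\textit{Proof of Part~\ref{it:default}.}
The map $x\mapsto x_{-i}$ does not increase distances, so $g_i$ is
$\eps$-smooth. The ratio $g/g_i$ lies in $[e^{-\eps},e^\eps]$, so
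Part~\ref{it:range} applies to $b^{g_i}$ and $g/g_i$ with $r=2\eps$. Finally,
the density of $b^{g_i}$ with respect to $b$ is at most
$\max g/(e^{-\eps}b(g))$.

\medskip\noindent\textit{Proof of Part~\ref{it:sum}.}
For $u>0$,
\[
\ln(1+u)-\ln(1+u/\sqrt2)\ge\frac{(1-1/\sqrt2)\,u}{1+u}\ge\frac{\min\{1,u\}}7 .
\]
Sum this over $u=\sqrt{\eps M}$ for $M\le H/\eps$. The left side telescopes to
at most $\ln(1+\sqrt H)$. \qed

\section{Another View of the Square Root}\label{app:bits}

The square root does not depend on large records or on hard constraints.

\begin{theorem}
There is an absolute constant $c>0$ with the following property. Let
$\eps=2^{-p}$ for an integer $p\ge2$, and let $n=p2^p+1$. There is a prior on
$\{\pm1\}^n$ with $\chi_n(b)\le1$ under which each record, given all the
others, equals $1$ with probability in $[1/4,3/4]$. For this prior, some
$\eps$-differentially private algorithm has a transcript of probability at
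least $1/(2e)$ that moves the belief about $x_n$ by at least $c\sqrt\eps/p^2$.
\end{theorem}

\begin{proof}
Let $R=2^p$. For $z\in\{\pm1\}^p$, let
$\phi(z)=\frac14\bigl(\prod_j(z_j+1/p)-p^{-p}\bigr)$. Then $|\phi|\le1$, and
$\phi$ has mean zero on uniform signs. Draw $Y$ uniformly from $[-1/2,1/2]$.
Given $Y$, the other records form $R$ independent blocks of $p$ signs, each
with distribution $2^{-p}(1+Y\phi(z))$. Also given $Y$, and independently,
$x_n=1$ with probability $1/2+\alpha Y$, where $\alpha=1/(11p^2\sqrt R)$. The
bounds $1/4$ and $3/4$ hold for each value of $Y$, and hence on average.

\emph{Influence.} Fix a view. Let $a_\ell$ be the average of $\phi$ over all
completions of block $\ell$, and let $A=\sum_\ell a_\ell^2$. Given the view,
$Y$ has density proportional to $\prod_\ell(1+Ya_\ell)=e^{-U(Y)}$, and
$U''\ge4A/9$. A density proportional to $e^{-U}$ on an interval, with
$U''\ge C>0$, has variance at most $1/C$~\cite{BL76}. So the conditional
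variance $V$ of $Y$ is at most $\min\{1/4,\,9/(4A)\}$. In particular,
$V\sqrt A\le3/4$.

Uncovering an open sign $z_j$ in block $\ell$ replaces $a_\ell$ by
$a_\ell+z_jd_\ell$, where $d_\ell=p(a_\ell+p^{-p}/4)$. Note that
$|a_\ell|+|d_\ell|\le1$. Given $Y$ and the view, this sign has mean
$u(Y)=Yd_\ell/(1+Ya_\ell)$, which satisfies $|u|\le1/2$ and
$|u'|\le4|d_\ell|$. Its two values therefore lead to conditional means of $Y$
that differ by $2|\Cov(Y,u)|/(1-(\E u)^2)\le11|d_\ell|V$. Each block has at
most $p$ open signs, and $Rp^{-p}\le1$. So the influences sum to at most
\[
11\alpha p^2V\sum_\ell\bigl(|a_\ell|+p^{-p}\bigr)
\le11\alpha p^2V\bigl(\sqrt{RA}+1\bigr)\le11\alpha p^2\sqrt R=1 .
\]

\emph{Leakage.} Let $F$ be the sum, over blocks, of the product of the signs in
the block, and let $g=e^{\eps F/2}$. This function is $\eps$-smooth, and
$\ln g$ varies by $\eps R=1$. The algorithm of Part~\ref{it:mech} of
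Lemma~\ref{lem:basic} thus outputs $1$ with probability at least $1/(2e)$.
Given $Y$, the product in each block has mean $Y/4$. So, given the output $1$,
the density of $Y$ is proportional to $(1+\frac Y4\tanh\frac\eps2)^R$. Its
logarithmic derivative is at least $1/10$ on $[-1/2,1/2]$. The mean of $Y$ is
therefore at least its mean $c_0>0$ under the density proportional to
$e^{Y/10}$. The belief that $x_n=1$ rises by at least
$\alpha c_0=c_0\sqrt\eps/(11p^2)$.
\end{proof}

\end{document}
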